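# Which Weight Strengths Stably Encode a Finite-State Automaton in a Sigmoidal Recurrent Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Omlin–Giles algorithm turns a deterministic finite-state automaton (DFA) into a second-order sigmoidal network with one free parameter, the weight strength $H$. Known results give values of $H$ that suffice. We ask what the set of *all* working values looks like. This set contains a half-line and is effectively closed up to countably many points. We prove a converse: there is a constant $c>0$ such that, for every sufficiently large rational $A$, every effectively closed set between $[A+c/A,\infty)$ and $[A,\infty)$ is exactly the working set of a minimal DFA over a fixed alphabet. Thus increasing $H$ can destroy a correct encoding. For every sufficiently large $H$, both stability and correct classification are undecidable. The large real numbers that occur as sharp thresholds are exactly those computably approximable from below, so the least sufficient weight strength can be uncomputable. The proof makes the low signals of the network measure $H$ and run a counter machine on the result.

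## 1 INTRODUCTION

A DFA can be encoded in a sigmoidal recurrent network with weights $0,\pm H$ and biases $-H/2$, and the encoding is correct on all strings once $H$ is large enough [Omlin and Giles, 1996a, 1996b]. Sufficient values for other architectures and discriminants are given in [Carrasco et al., 2000]. It is natural to regard such bounds as estimates of a threshold that a sharper analysis would find. We show that there need be no threshold, and that when there is one, it need not be computable. To our knowledge, the shape of the set of working values has not been studied before.

Undecidability is known for recurrent networks with piecewise linear discriminants [Siegelmann and Sontag, 1995, Chen et al., 2018, Bournez et al., 2026] and with sigmoids [Kilian and Siegelmann, 1996]. Those proofs choose the weights freely. Here a minimal DFA dictates every weight, and on a given symbol a state neuron excites only one state neuron. Moreover, for the working values of $H$, the computation must leave the encoding intact on *every* string.

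We borrow three ideas. Storing a count as a distance from a fixed point appears in [Kilian and Siegelmann, 1996]. Counting by contraction followed by expansion appears in [Rodriguez et al., 1999]. Letting a system measure its own parameter and pass it to a Turing machine comes from work on quantum phase diagrams [Bausch et al., 2021, Purcell et al., 2024]; the latter paper obtains an uncomputable transition point.

Our main theorem concerns exact arithmetic and very large $H$. It makes no claim about the values $H\approx 6$ found experimentally for random DFAs.

## 2 ENCODING AND WEIGHT STRENGTH

### 2.1 Automata and Networks

Let $M$ be a DFA with transition function $\delta$. Put $\chi(q)=1$ if $q$ is accepting and $\chi(q)=-1$ otherwise. The $t$-th input symbol leads from time $t-1$ to time $t$. The state occupied by $M$ is *active*, and the others are *inactive*. The *predecessors* of $q$ under a symbol $a$ are the states $u$ with $\delta(u,a)=q$.

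Let $\sigma(x)=1/(1+e^{-x})$ and $h(x)=\sigma(H(x-\frac12))$. On reading $a$, the network of [Omlin and Giles, 1996a] computes

$$S_q^{t+1}=h\Big(\sum_{u:\,\delta(u,a)=q}S_u^t-[\delta(q,a)\ne q]\,S_q^t\Big),\qquad S_{\rm out}^{t+1}=h\Big(\sum_u\chi(\delta(u,a))\,S_u^t\Big).\tag{1}$$

We call the argument of $h$ the *net input*. Initially the start state has signal 1, the other states have signal 0, and the output is correct for the empty string. The network accepts when $S_{\rm out}>\frac12$. Throughout,

$$\varepsilon=h(0),\qquad \nu=e^{-H/4},\qquad\text{so that}\quad h(\tfrac14)\le\nu,\quad h(\tfrac34)\ge1-\nu .$$

### 2.2 Working Weight Strengths

**Definition 2.2.1** *The encoding is* stable *if, on every string and at every time, the active signal is above $\frac12$ and all inactive signals are below $\frac12$. The* working set *$G(M)$ consists of the $H>0$ for which the encoding is stable and the network accepts exactly $L(M)$.*

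A subset of $(0,\infty)$ is *effectively closed* if its complement is the union of a computably enumerable (c.e.) family of open rational intervals.

**Lemma 2.2.1** *If $M$ has $n$ states, then $G(M)\supseteq[4\ln 4n,\infty)$. Furthermore, $G(M)$ is obtained from an effectively closed set by deleting at most countably many points.*

Proof: Suppose $n\nu\le\frac14$. If every signal is within $\nu$ of its intended value, then every net input is within $\frac14$ of its intended value $1$, $0$ or $-1$. The first claim follows by induction.

Each signal after each string is a computable analytic function of $H$. Hence the values of $H$ for which some signal lies strictly on the wrong side of $\frac12$ form a c.e. union of intervals. By the first claim no signal is identically $\frac12$, so ties occur at only countably many $H$. ∎

## 3 COMPUTING WITH LOW SIGNALS

### 3.1 Exponential Circuits

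We magnify signals by writing $y_v=HS_v$. Suppose that a state $v$ without a self-loop receives the signals of a few designated states $u$, together with further signals of total size $B$. Then (1) reads exactly

$$y_v^{t+1}=\varphi\Big(\tilde\beta_v\exp\Big(\sum_{u\to v}y_u^t-y_v^t\Big)\Big),\qquad \varphi(x)=\frac{x}{1+\kappa x},\tag{2}$$

where $\kappa=1/H$ and $\tilde\beta_v=He^{H(B-1/2)}$.

We first study (2) on its own. A *circuit* has finitely many *cells* and *instructions*. An instruction gives each cell $v$ a nominal *gain* $\beta_v\ge0$ and at most one *target*, different from $v$. We write $u\to v$ when $u$ targets $v$.

An *$(s,\eta)$-step* executes an instruction by (2), with $0\le\kappa\le\eta$ and with actual gains $\tilde\beta_v\ge0$ satisfying $|\tilde\beta_v-e^s\beta_v|\le\eta$. The step is *exact* if $s=\eta=0$. Changing $H$ will amount to changing $s$.

### 3.2 Cells and Instructions

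We use one fixed circuit. It has $R$ *registers*, where $R$ is an absolute constant specified in section 4.2. A register is a pair of cells $r,\bar r$ with *content* $D=y_r-y_{\bar r}$. Each register cell $x$ has two relay cells $x',x''$. The remaining cells are a *flag* $f$, delay cells $w_1,\dots,w_4$, a *probe* $p$, a *booster* $b$ and a *guard* $g$. There is also an *alarm*, which can be a target but is not a cell.

The registers will hold counters, and the flag will record failed tests. The probe will detect that the DFA has verified the format of the input. The alarm is the neuron that breaks the encoding.

The probe has gain 1 in every instruction. Other gains and targets not mentioned below are zero and absent, respectively. Put $\alpha=e^{-20}$.

A *round* is a sequence of 30 instructions, called its steps. The flag has gain $2e^2$ in each step, and each register performs one of five actions:

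- *Fast, slow* or *up*, with nominal factor $\rho=2^{-10},\frac12,2$, respectively. Put $\xi=(\rho/2\alpha)^{1/29}$, which lies in $(1,2)$. In step 1, $r$ and $\bar r$ target each other and have gain $\alpha$. Both have gain $\xi e^\alpha$ in step 2 and gain $\xi e^\xi$ in steps 3–30.
- *Reset.* In step 30, $r$ has gain $D_*\le 1$.
- *Test.* Step 1 is as above. For $x\in\{r,\bar r\}$, step 2 has $x\to x'$ and gives $x'$ gain $\beta'_x$, step 3 has $x'\to x''$ and gives $x''$ gain $\beta''_x$, and step 4 has $x''\to f$. Step 30 is as in a reset.

The *opening* consists of $1+n_0$ rounds that reset all registers. In the first of them, exceptionally, the flag has gain 0 in step 28 and gain 2 in step 29.

There are eight further instructions, in which $w_0=f$:

| Instruction | Effect |
|---|---|
| $\gamma_0$ | $f$ has gain $2e^2$ |
| $\gamma_i$, $i=1,2,3$ | $w_{i-1}\to w_i$, and $w_i$ has gain $\frac1{10}$ |
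| $\gamma_4$ | the same for $i=4$; also $p\to b$, and $b$ has gain $\Lambda$ |
| $\gamma_5$ | $b$ and $w_4$ target the alarm, with *threshold* $\tau_5$ |
| $\gamma_6$ | $g$ has gain $\Lambda'$ |
| $\gamma_7$ | $g$ targets the alarm, with threshold $\tau_7$ |

Let $\Gamma$ be the finite set of all these instructions. We now choose the constants, in order.

### 3.3 Fixed Point Analysis for Registers

Suppose that the two cells of a register have equal actual gains $\tilde\beta_1,\dots,\tilde\beta_{30}$ in a fast, slow or up round. After step 1 they hold $\varphi(\tilde\beta_1e^{\mp D})$. Both then undergo the same composition $F$ of 29 decreasing maps. The new content is

$$\Phi(D)=F(\varphi(\tilde\beta_1e^{-D}))-F(\varphi(\tilde\beta_1e^{D})).$$

Thus $\Phi$ is strictly increasing and $\Phi(0)=0$. Put $\lambda=\log_2\Phi'(0)$, a smooth function of the $\ln\tilde\beta_i$ and $\kappa$.

**Lemma 3.3.1** *There is an integer $K\ge1$ such that, on a compact convex neighborhood of the nominal parameters of each of the three actions,*

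$$|\lambda-\log_2\rho|\le0.1,\qquad \sum_i\frac{\partial\lambda}{\partial\ln\tilde\beta_i}\ge\frac1K,\qquad \Big|\log_2\frac{\Phi(D)}D-\lambda\Big|\le KD\quad\text{for }0<D\le\tfrac1K .$$

Proof: For $\kappa=0$ we have $\Phi'(0)=2v_1\cdots v_{30}$, where $v_i$ is the common value of the cells after step $i$ when $D=0$. Nominally $v_1=\alpha$ and $v_2=\dots=v_{30}=\xi$, so $\Phi'(0)=\rho$.

Multiply all gains by $e^s$, and let $u_i$ be the derivative of $\ln v_i$ at $s=0$. Then $u_1=1$, $u_2=1-\alpha$, and $u_{i+1}=1-\xi u_i$ for $i\ge2$. With $m=1/(1+\xi)<\frac12$,

$$\sum_iu_i=1+29m+(1-\alpha-m)\frac{1+\xi^{29}}{1+\xi}>0 .$$

The first two claims follow by continuity. The third holds because $\Phi(D)/D$ extends smoothly to $D=0$. ∎

Set $D_*=1/(240K)$. A test of content $D$ *passes* if $D\in[D_*,4D_*]$ and *fails* if $D\notin(D_*/2,8D_*)$. It may do neither.

After three exact steps of a test, $y_{x''}=\beta''_x\exp(\beta'_xe^{y})$, where $y=\alpha e^{-D}$ for $x=r$ and $y=\alpha e^{D}$ for $x=\bar r$. Choose rational $\beta'_x$ large, and then rational $\beta''_x$, so that

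$$\text{pass}\ \Rightarrow\ \max(y_{r''},y_{\bar r''})<\frac1{2R},\qquad \text{fail}\ \Rightarrow\ \max(y_{r''},y_{\bar r''})>20.\tag{3}$$

Next we choose integer bounds $Y_v$ with the following property:

**(B)** If the cells targeting $v$ satisfy $y_u\le Y_u$, and $\tilde\beta_v\le1.1\beta_v+\alpha$, then (2) gives $y_v\le Y_v$, whatever the previous value $y_v\ge0$.

For register cells, $Y_v=20$ works: such a cell either has no input and gain at most $2e^2$, or has only its partner as input and gain $e^{-20}$. All other connections are acyclic, so the other bounds can be chosen successively. The bound $Y_{w_4}$ does not depend on $\Lambda$ or $\Lambda'$, which affect only $Y_b$ and $Y_g$. Put

$$\Lambda=100\,Y_{w_4},\qquad \tau_5=\Lambda e+\tfrac{11}4 .$$

Choose a rational $c\in(0,\frac1{100})$ so small that three conditions hold for $|s|\le c$. First, the gains $e^s\beta$ with $\kappa=0$ lie in the interiors of the neighborhoods of lemma 3.3.1. Second, (3) holds for $(s,\eta)$-steps with small $\eta$ started within the bounds $Y_v$; this is possible by compactness. Third,

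$$|\Lambda\exp(s+e^s)+s-\Lambda e|\le\tfrac18 .\tag{4}$$

Finally, put $\Lambda'=5/(e^c-e^{c/2})$ and $\tau_7=\Lambda'e^{c/2}+4$.

### 3.4 Fixed Point Analysis for the Flag

The flag oscillates, and its phase stores one bit.

**Lemma 3.4.1** *There are $n_0$ and $\eta>0$ with the following property. Start within the bounds $Y_v$, and execute by $(s,\eta)$-steps the opening, any further rounds, and then $\gamma_0$.*

*(a) If $c/4\le s\le c$ and all tests pass, then finally $y_f\ge5$.*

*(b) If $|s|\le c$ and some test fails, or if $-\frac1{100}\le s\le-c$, then finally $y_f\le\frac12$.*

Proof: For $|s|\le\frac1{100}$ and small $\eta$, the nominal gain $2e^2$ gives an actual gain in $[14.5,15]$. Hence:

1. If $y_f\le\frac12$, the next value exceeds 5.
2. If $y_f\ge5$ and the input from other cells is at most 1, the next value is below $\frac12$.
3. If $y_f\le15$ and that input is at least 20, the next value exceeds 5.

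Let $T(y)=2e^{2+s-y}$, and let $y^*$ be its fixed point. The derivative of $T\circ T$ is $2e^{2+s}T(y)e^{-T(y)}$, which equals 1 at most twice. So $T(T(y))-y$ has at most three zeros. Its signs at $0,\frac12,5,15$ are $+,-,+,-$, so $y^*$ is its only zero in $[\frac12,5]$. Orbits of $T\circ T$ starting above $y^*$ therefore eventually stay above 5, and those starting below $y^*$ eventually stay below $\frac12$.

When $\eta=0$, step 29 of the opening leaves $y_f=2e^s$, regardless of the steps before step 28. This value lies above $y^*$ for $s>0$ and below it for $s<0$. By compactness we can choose $n_0$, and then $\eta$, so that the opening ends with $y_f\le\frac12$ for $s\in[c/4,c]$ and with $y_f\ge5$ for $s\in[-\frac1{100},-c]$.

Afterwards the flag receives input only in step 4 of a round. In case (a), rules 1 and 2 together with (3) keep it at most $\frac12$ after even steps and at least 5 after odd steps.

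In case (b), it is at least 5 after some even step, either from the opening or by rule 3. Odd steps have no input, so rules 1 and 2 preserve this phase from then on. In both cases $\gamma_0$ acts as an odd step. ∎

## 4 CONSTRUCTING THE AUTOMATON

All constants of section 3 are now fixed. Let $A$ be a large rational, and let $C$ be effectively closed with $[A+c/A,\infty)\subseteq C\subseteq[A,\infty)$. Put

$$H_s=A+\frac{2c-4s}{A},\qquad I=[H_c,H_{-c}].$$

Thus $H_{c/2}=A$ and $H_{c/4}=A+c/A$. For $H\in[H_c,H_{-1/100}]$, define $s$ by $H=H_s$. For larger $H$, put $s=-\frac1{100}$.

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $A\to\infty$. They are uniform in $H\ge H_c$, in $C$, in the input string and in time.

### 4.1 Realizing the Gains

A state without predecessors obeys $S\mapsto h(-S)$. Let $z=z(H)$ be the fixed point of this map. Gains will be supplied by groups of such states, called *feeders*. For a group of size $d$, put $\psi_d(H)=H(dz-\frac12)$.

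For a gain $\beta>0$, choose an integer $d$ within 1 of the solution of $\ln H_0+\psi_d(H_0)=\ln\beta$. For a threshold $\tau$, use the equation $\psi_d(H_0)=-\tau$ instead.

**Lemma 4.1.1** *For $H\in[H_c,H_{-1/100}]$ these choices give, respectively,*

$$\ln H+\psi_d=\ln\beta+s+o(1),\qquad \psi_d=-\tau+s+o(1),$$

*and the left sides have derivative $1+o(1)$ in $s$. For larger $H$ the displayed relations hold with $\le$. For all $H\ge H_c$ we have $dz\le1$.*

Proof: Implicit differentiation gives

$$\frac{z'}z=-\frac{(1-z)(z+\frac12)}{1+Hz(1-z)}=-\frac12+o(1).$$

On the stated interval $H-H_0=O(1/A)$, so $dz=\frac12+o(1)$. Hence

$$\psi_d'=-\tfrac12+dz\,(1+Hz'/z)=-(\tfrac14+o(1))A.$$

Since $dH_s/ds=-4/A$, and rounding $d$ changes $\psi_d(H_0)$ by $o(1)$, the first claims follow. The same formulas show that $z'<0$ and $1/H+\psi_d'<0$ for all $H\ge H_c$, which gives the rest. ∎

For $H\in I$, let $\lambda_{\rm fast},\lambda_{\rm slow},\lambda_{\rm up}$ be the values of $\lambda$ for the gains $He^{\psi_d(H)}$ and $\kappa=1/H$. By lemmas 3.3.1 and 4.1.1, they are within $0.1$ of $-10,-1,1$ and are strictly increasing in $s$. (The contribution of $\kappa$ to their derivatives is $o(1)$.) Therefore

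$$\theta(H)=-\lambda_{\rm slow}/\lambda_{\rm up}$$

is a computable, strictly monotone function on $I$. The network will measure it.

Let $W$ be the set of pairs $(k,j)$ of positive integers such that $|k\theta(H)-j|>4$ for every $H\in C\cap I$. Membership says that an enumerable family of open intervals covers the compact interval $I$. Hence $W$ is c.e.

### 4.2 The Program

We use the universality of counter machines [Minsky, 1967] in the following form. There is a fixed $K_0$ such that, from an enumeration of any c.e. set $W\subseteq\mathbb N^2$, one can compute a program with $K_0$ counters that halts on $(k,j,0,\dots,0)$ exactly when $(k,j)\in W$. Its commands are "increment" and "jump if zero, otherwise decrement".

We add one auxiliary counter and assign two registers to each counter. One further register is the *gauge*, so $R=2K_0+3$. Registers not mentioned in a round perform the slow action. A round in which all are slow is *idle*.

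- To *increment* a counter, make its first register fast for one round. To *decrement* it, make its second register fast.
- To *assert zero*, take an idle round, then any number of rounds with both registers up, then a round testing both.
- The zero branch of a conditional on $x$ asserts $x=0$.
- The other branch decrements $x$, repeats "decrement $x$, increment the auxiliary counter" any number of times, and asserts $x=0$. It then repeats the reverse transfer any number of times and asserts that the auxiliary counter is zero.

Counter values are integers. The assertions in the last item can all be true exactly when $x\ge1$ initially, and the net effect is then one decrement.

The *program* consists of the following parts:

1. any number of instructions $\gamma_0$, followed by the opening;
2. $k\ge1$ rounds incrementing the first counter;
3. $j\ge1$ rounds incrementing the second counter, with the gauge up;
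4. a round testing the gauge;
5. the counter machine for $W$;
6. on halting, $\gamma_0\gamma_1$.

Here $k$ and $j$ are arbitrary. Represent the program by a finite directed graph with edges labeled in $\Gamma$. It has an entry vertex carrying a $\gamma_0$-loop, and an exit vertex. Give each repetition its own vertex, and insert idle rounds between machine commands so that paths merge two at a time. Then all indegrees and outdegrees are at most 2. Discard unreachable vertices other than the exit. A path from entry to exit is *complete*.

### 4.3 States and Transitions

The alphabet is $\Sigma=(\Gamma\times\{0,1\})\cup\{\#\}$. Symbols other than $\#$ are *ordinary*. We omit their second component when it does not matter.

The *base states* are:

- the cells and the alarm;
- the *control states*, which are the vertices of the program graph other than the exit (the exit is identified with $p$);
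- a separate group of feeders for each pair of a cell and an instruction giving it positive gain, and for the alarm with each of $\gamma_5,\gamma_7$, sized as in section 4.1;
- a private *sink* for each of the preceding states.

On $(\gamma,i)$, a cell moves to its target, and a feeder belonging to $(v,\gamma)$ moves to $v$. A control state follows its $i$-th outgoing edge if that edge exists and is labeled $\gamma$. A sink stays where it is. In every other case a state moves to its sink.

On $\#$, control states move to their sinks. The other base states, listed as $v_1,\dots,v_N$ with $v_1=f$, are permuted cyclically.

The DFA $M$ has two copies $q^+,q^-$ of each base state. Transitions preserve the sign, with three exceptions that reverse it:

- the loop at the entry;
- the $\#$-transition from $v_N$ to $v_1$;
- the ordinary transitions from the alarm to its sink.

The start state is the positive entry. The accepting states are the negative control states and the positive non-control states. Reversing all signs commutes with $\delta$ and negates $\chi$.

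**Lemma 4.3.1** *$M$ is minimal.*

Proof: The entry loop makes both copies of every control state reachable. Under $\#$, the other states form one reachable cycle of $N$ accepting states followed by $N$ rejecting states. Powers of $\#$ distinguish the states on this cycle. They therefore distinguish any two states with different $\#$-successors. Two states with the same $\#$-successor are a control state and a non-control state of the same sign, and exactly one of these accepts. ∎

## 5 ANALYSIS

In sections 5.1–5.3 we assume $H\ge H_c$.

### 5.1 Signal Bounds on Arbitrary Strings

Call control states, feeders and sinks *quiet*. A time is *calm* if the active signal is at least $1-\nu$ and the inactive states satisfy

$$S_q\le\nu\ \ (q\text{ quiet}),\qquad y_v\le Y_v\ \ (v\text{ a cell}),\qquad S_o\le\tfrac18\ \ (o\text{ an alarm}).$$

Time 0 is calm. We repeatedly use the fact that the predecessors of an inactive state were inactive one step earlier.

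**Lemma 5.1.1** *Suppose times $0,\dots,t$ are calm.*

*(a) Time $t+1$ satisfies all conditions for calm, except possibly the bound on the alarms. That bound can fail only if $t\ge1$ and symbol $t+1$ is $\gamma_5$ or $\gamma_7$. If $t=0$ or the symbol is $\#$, all inactive signals at time $t+1$ are at most $\nu$.*

*(b) If $t\ge1$ and the symbol is ordinary, each cell inactive at time $t+1$ obeys (2) with $\kappa=1/H$ and $\tilde\beta_v=e^s\beta_v+o(1)$.*

*(c) If $t\ge1$ and the symbol is $\gamma_i$ with $i\in\{5,7\}$, an alarm $o$ inactive at time $t+1$ satisfies*

$$\sigma^{-1}(S_o^{t+1})=-\tau_i+s+\sum_{u\to o}y_u^t-HS_o^t+o(1).\tag{5}$$

*For $H>H_{-1/100}$, the formula for $\tilde\beta_v$ and equation (5) hold with $\le$.*

Proof: At a calm time every inactive signal is at most $\frac18$. The next active state thus has net input at least $1-\nu-\frac18\ge\frac34$.

Under any symbol, a quiet state has at most two predecessors, of which at most one is not quiet. Under $\#$ this holds for every state. If such a state is inactive at time $t+1$, its net input is at most $\frac18+\nu\le\frac14$. For $t=0$, all inactive net inputs are at most 0. An alarm has no predecessors under ordinary symbols other than $\gamma_5,\gamma_7$.

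Now consider a group of $d$ feeders, all inactive at time $t\ge1$. In the step leading to time $t$, each had net input in $[-\nu,\nu]$, with $O(1)$ exceptions. The exceptions are a previously active feeder and the $\#$-successors of cells and alarms, and their signals are at most $\nu$. On $[-\nu,\nu]$ we have $h=z(1+O(H\nu))$. The total signal of the group is therefore $dz+O(H\nu)$. The probe may also receive at most $2\nu$ from control states.

Since $H^2\nu=o(1)$, lemma 4.1.1 gives (b) and (c). When $\beta_v=0$ there are no feeders, and $\tilde\beta_v=He^{-H/2}=o(1)$. Property (B) completes (a). ∎

The number of control states is not bounded in terms of $A$, so their low signals could swamp the output neuron. The two copies prevent this. By symmetry, the net input of the output neuron is

$$\sum_{q\text{ base}}\chi(\delta(q^+,a))\,(S^t_{q^+}-S^t_{q^-}).\tag{6}$$

Let $\Delta_t$ be the sum of $|S^t_{q^+}-S^t_{q^-}|$ over the quiet base states with neither copy active.

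**Lemma 5.1.2** *If all times before $t$ are calm, then $\Delta_t=o(1)$. If time $t$ is also calm, the next output is within $\nu$ of its correct value.*

Proof: At a calm time $t$, the sum of $|S^t_{q^+}-S^t_{q^-}|$ over all base states is at most $\Delta_t+2$. Each term contributes at most twice to the differences of the next net inputs. The states counted in $\Delta_{t+1}$ have net inputs at most $\frac14$, where $h'\le H\nu$. So

$$\Delta_{t+1}\le2H\nu(\Delta_t+2).$$

Since $\Delta_0=0$, induction gives the bound $6H\nu$.

At a calm time, the pair containing the active state contributes to (6) the correct value $\pm1$, up to $\nu$ and the signal of its other copy. Inactive cells and quiet pairs contribute $o(1)$. The alarm pair causes an error of at most $\frac18+\nu$, whether or not it contains the active state. Thus (6) is within $\frac14$ of its correct value. ∎

### 5.2 Runs of the Program

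Let $H\in I$, and suppose that the input spells a complete path. It contains no $\#$, $\gamma_5$ or $\gamma_7$, so all times are calm. No cell is active before the last symbol. Apart from the first and last symbols, both copies of the circuit thus perform $(s,o(1))$-steps. The first step is irrelevant to the opening, so lemma 3.4.1 applies to the path without its final $\gamma_1$. These remarks also hold for $H_{-c}\le H\le H_{-1/100}$.

On such an input all feeders have the same signal $z_t$, where $z_0=0$ and $z_{t+1}=h(-z_t)$. The two cells of a register consequently have exactly equal gains in fast, slow and up rounds. Moreover $|z_t-z|\le\varepsilon(H\varepsilon)^t$, because $h'\le H\varepsilon$ on $(-\infty,0]$. Hence

$$\sum_{t\ge1}Hd\,|z_t-z|=o(1).$$

The deviations of a register's actual rates from $\lambda_{\rm fast},\lambda_{\rm slow},\lambda_{\rm up}$ therefore have absolute sum $o(1)$ over the entire run.

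**Lemma 5.2.1** *Suppose that a register is reset or tested, then performs fast and slow rounds, then up rounds, and is then tested. Let $P$ be the sum of $\lambda_{\rm fast},\lambda_{\rm slow},\lambda_{\rm up}$ over the intervening rounds. If $P\in[\frac14,\frac74]$, the test passes. If the test does not fail, then $|P|<\frac{13}4$.*

Proof: Let $D_0,D_1,\dots$ be the successive contents and $P_i$ the partial sums. We have $D_0=e^sD_*+o(1)$, and all $D_i$ are positive. On $(0,8D_*]$, lemma 3.3.1 shows that fast and slow rounds multiply the content by at most $\frac23$, and up rounds by at least $\frac32$.

If $D_0,\dots,D_{i-1}<8D_*$, summing two geometric series gives $D_0+\dots+D_{i-1}\le30D_*$. Lemma 3.3.1 then yields

$$|\log_2(D_i/D_*)-P_i|\le30KD_*+\frac{c}{\ln2}+o(1)\le\frac14.\tag{7}$$

If $P\in[\frac14,\frac74]$, then all $P_i\le\frac74$. By induction (7) holds throughout, and the test passes.

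If some $D_i\ge8D_*$, all remaining rounds are up rounds. By monotonicity of $\Phi$ the content stays at least $8D_*$, and the test fails. Thus, if the test does not fail, (7) applies to the final content, and $-\frac54<P<\frac{13}4$. ∎

**Lemma 5.2.2** *Let $H\in I$. If no test fails along some complete path, then $H\notin C$. If $H\notin C$, then all tests pass along some complete path.*

Proof: At a zero assertion, the values of $P$ for the two registers differ by $x(\lambda_{\rm fast}-\lambda_{\rm slow})$. Here $x$ is the net number of increments since the previous assertion on that counter, or since the opening. If neither test fails, then $8.8|x|<6.5$, so $x=0$. Conversely, suppose $x=0$. Before the up rounds the two sums are equal and nonpositive, so a suitable number of up rounds brings both into $[\frac14,\frac74]$.

A complete path without failures therefore describes a halting computation, and $(k,j)\in W$. For the gauge, $P=\lambda_{\rm up}(j-k\theta(H))$. Its test did not fail, so $|j-k\theta(H)|<4$. By the definition of $W$, $H\notin C$.

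Now let $H\notin C$. Since $\theta$ is injective, $\theta(H)$ lies outside the compact set $\theta(C\cap I)$. For each $k$, choose $j$ so that the gauge has $P\in[\frac14,\frac74]$. Then $|j-k\theta(H)|<4$, so $(k,j)\in W$ for large $k$. Follow the halting computation on $(k,j)$, choosing the up rounds as above. ∎

### 5.3 Raising the Alarm

An arbitrary string may ignore the program and may drive the active state through the circuit. The next lemma shows that such strings cannot raise the alarm.

**Lemma 5.3.1** *Suppose that all times before $t$ are calm, symbol $t$ is $\gamma_5$, and an inactive alarm exceeds $\frac18$ at time $t$. Then $s>-\frac1{100}$, and the first $t-4$ symbols spell a complete path ending at the probe of the same sign as that alarm. The flag of this sign satisfies $y_f^{t-5}>\frac12$.*

Proof: We work in the copy containing the alarm. By lemma 5.1.1, an inactive cell can have $y>\frac12$ only at a time at least 2, just after an ordinary symbol giving it positive gain. An inactive probe satisfies $y_p\le e^s+o(1)$. An inactive booster therefore satisfies $y_b\le\Lambda\exp(s+e^s)+o(1)$.

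Since $\sigma(-2)<\frac18$, equation (5) gives

$$y_b^{t-1}+y_{w_4}^{t-1}+s>\Lambda e+\tfrac34-o(1).\tag{8}$$

By (4) and monotonicity in $s$, we have $y_b^{t-1}+s\le\Lambda e+\frac18+o(1)$. Hence $y_{w_4}^{t-1}>\frac12$.

Because $e^{0.51}/10<\frac12$, an inactive $w_i$ can have $y>\frac12$ only just after $\gamma_i$, and only if $w_{i-1}$ was inactive with $y>\frac12$. Thus symbols $t-4,\dots,t-1$ are $\gamma_1,\dots,\gamma_4$. Also $f$ is inactive at time $t-5$ with $y_f^{t-5}>\frac12$, so symbol $t-5$ exists and is ordinary.

Inequality (8) also gives

$$y_b^{t-1}>\Lambda e-Y_{w_4}=\Lambda(e-0.01).$$

The probe is inactive at time $t-2$, and it follows that $s+y_p^{t-2}>0.995$. As $y_p\le e^s+o(1)$, this excludes $s=-\frac1{100}$. It also gives $y_p^{t-2}>0.98$.

If $p$ were active at time $t-3$, its self-inhibition would give $y_p^{t-2}=o(1)$. If it were inactive at both $t-4$ and $t-3$, we would have successively

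$$y_p^{t-4}\le1.02,\qquad y_p^{t-3}\ge0.35,\qquad y_p^{t-2}\le0.72 .$$

So $p$ is active at time $t-4$.

Under $\gamma_1$, the predecessors of $p$ are feeders and control states. No feeder is active at time $t-5$, since no ordinary symbol leads to a feeder. Hence $p$ was entered from a control state. Control states are entered only along edges of the program graph, so the whole prefix spells a complete path. ∎

### 5.4 Network Stability

**Theorem 5.4.1** *There are an alphabet $\Sigma$, a rational $c>0$ and a constant $A_0$ with the following property. Let $A\ge A_0$ be rational, and let $C$ be effectively closed with*

$$[A+c/A,\infty)\subseteq C\subseteq[A,\infty).$$

*From $A$ and an enumeration of the complement of $C$, one can compute a minimal DFA $M$ over $\Sigma$ such that*

$$G(M)=C .$$

*For every $H\notin C$ the encoding is unstable. If in addition $H\ge A$, the network rejects a string of $L(M)$.*

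Proof: The construction of section 4 is effective, and $M$ is minimal by lemma 4.3.1. We distinguish three cases.

*Case 1: $H\in C$.* Here $s\le c/2$. Suppose that some string has a first time $t$ that is not calm. By lemma 5.1.1, an inactive alarm then exceeds $\frac18$, and symbol $t$ is $\gamma_5$ or $\gamma_7$.

For $\gamma_7$, we have $y_g^{t-1}\le\Lambda'e^{c/2}+o(1)$. So (5) is at most $-4+c/2+o(1)<-2$, a contradiction.

For $\gamma_5$, lemma 5.3.1 gives $s>-\frac1{100}$ and a complete path whose last $\gamma_0$ leaves $y_f>\frac12$. By lemma 3.4.1(b), $s>-c$ and no test failed. Lemma 5.2.2 gives $H\notin C$, again a contradiction.

All times are therefore calm. The encoding is stable, and the network accepts $L(M)$ by lemma 5.1.2.

*Case 2: $H\notin C$ and $H\ge H_c$.* Here $c/4<s\le c$. By lemma 5.2.2 there is a complete path on which all tests pass. Take it without the entry loop, so that it ends at $p^+$. Its last $\gamma_0$ leaves $y_f\ge5$ by lemma 3.4.1(a). Append $\gamma_2\gamma_3\gamma_4\gamma_5$ and consider the positive copy.

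Each $w_i$ has value $o(1)$ before $\gamma_i$, and hence value at least 5 after it. On $\gamma_2$ the active state leaves $p^+$ for its sink, and $y_p$ drops to $o(1)$. After $\gamma_3$ we have $y_p=e^s+o(1)$. After $\gamma_4$ we have $y_b=\Lambda\exp(s+e^s)+o(1)$, and the alarm has signal at most $\varepsilon$. By (4), the right side of (5) on $\gamma_5$ is at least

$$-\tfrac{11}4-\tfrac18+5-o(1)>2 .$$

The inactive positive alarm thus exceeds $\sigma(2)>\frac78$, and the encoding is unstable.

The negative alarm is at most $\frac18$ by lemma 5.3.1. Append one more $\gamma_0$. The DFA stays in the positive sink of $p$, which accepts. The positive alarm moves to a rejecting sink. By lemmas 5.1.1 and 5.1.2, the net input (6) is at most

$$1-(\tfrac78-\tfrac18)+o(1)<\tfrac12 .$$

The network rejects this string.

*Case 3: $0<H<H_c$.* Read $\gamma_0\gamma_6\gamma_7$, during which the guard and the alarm stay inactive. Let $d$ and $d'$ be the sizes of the feeder groups of the guard under $\gamma_6$ and of the alarm under $\gamma_7$. For every $H>0$, the guard has signal $h((d-1)\varepsilon)$ at time 2. The net input of the alarm in the third step is

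$$U(H)=(d'-1)\,h(-\varepsilon)+h((d-1)\varepsilon).$$

At $H=H_c$, the right side of (5) is $-\tau_7+c+\Lambda'e^c+o(1)=1+c+o(1)$. So $U(H_c)>\frac12$.

Both $\varepsilon$ and $h(-\varepsilon)$ decrease with $H$. For the latter, note that the derivative of $H(\frac12+\varepsilon)$ is at least $\frac12-\frac H2e^{-H/2}>0$.

Now let $H<H_c$. If $(d-1)\varepsilon\ge\frac12$, the guard violates stability at time 2. Otherwise $H(\frac12-(d-1)\varepsilon)$ is positive and smaller than at $H_c$. Both terms of $U$ are then larger than at $H_c$, and the alarm violates stability at time 3. ∎

## 6 THRESHOLD ISSUES

### 6.1 Increasing the Weight Strength

In theorem 5.4.1, take $C=\{A\}\cup[A+c/A,\infty)$. The encoding is correct at $H=A$, with all low signals at most $\frac18$. Yet every increase of $H$ by less than $c/A$ makes it unstable and changes its language. The working set may equally be a Cantor set followed by a half-line.

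Some limit on the extent of the irregular part is unavoidable, because a large increase always preserves stability.

**Lemma 6.1.1** *For every DFA, stability at $H$ implies stability at every $H'\ge6H+10$.*

Proof: At strength $H$, all signals at times $t\ge1$ are at least $h(-1)\ge\frac12e^{-3H/2}$. Suppose that a state with $d$ predecessors under $a$ can be inactive just after $a$, at a time at least 2. Stability forces $\frac d2e^{-3H/2}-1<\frac12$, so $d<3e^{3H/2}$.

With $\nu'=e^{-H'/4}$ we get $d\nu'<\frac14$ and $\nu'<\frac18$. By induction, at strength $H'$ the inactive net inputs are at most $\frac14$ and the active net input is at least $1-2\nu'\ge\frac34$. ∎

### 6.2 Verifying an Encoding

**Corollary 6.2.1** *Fix any real $H>A_0$. Given a minimal DFA $M$ over $\Sigma$, it is undecidable whether its encoding with strength $H$ is stable. It is also undecidable whether the network accepts $L(M)$.*

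Proof: Fix a rational $A\ge A_0$ with $A\le H<A+c/A$. Given a Turing machine, let $C=[A,\infty)$ if it never halts, and $C=[A+c/A,\infty)$ otherwise. The complement of $C$ can be enumerated from the machine. By theorem 5.4.1, each of the two properties holds exactly when the machine never halts. ∎

For rational $H>A_0$, it follows that no computable function of $M$ bounds the length of the shortest misclassified string. In the non-halting case all outputs are within $\nu$ of their correct values, so such a bound would let numerical simulation decide halting.

### 6.3 The Least Sufficient Weight Strength

**Corollary 6.3.1** *Let $\omega>A_0$. There is a minimal DFA with $G(M)=[\omega,\infty)$ if and only if $\omega$ is the supremum of a c.e. set of rationals. In particular, some minimal DFA has an uncomputable least sufficient weight strength.*

Proof: If $\omega$ is such a supremum, then $[\omega,\infty)$ is effectively closed. Apply theorem 5.4.1 with a rational $A\ge A_0$ satisfying $A\le\omega\le A+c/A$.

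Conversely, let $G(M)=[\omega,\infty)$. Lemma 2.2.1 gives a c.e. family of rational intervals inside $(0,\omega)$ that covers all but countably many of its points. The supremum of their endpoints is $\omega$.

Uncomputable suprema of this kind exist [Specker, 1949], and adding an integer moves one above $A_0$. ∎

## 7 CONCLUSION

For large weight strengths, the working set of the Omlin–Giles encoding can locally be any effectively closed set, even for minimal DFAs over a fixed alphabet. Hence no decidable condition on the DFA is both necessary and sufficient for stability, and no computable test length certifies correctness. The cause lies in the residual signals. Worst case analysis treats them as noise, but together with the negative self connections they can carry out arbitrary computations while remaining low.

Our constant $A_0$ involves iterated exponentials, and $\Sigma$ is large. Our DFAs have $\Omega(e^{A/2})$ states; by lemma 2.2.1, any DFA whose encoding fails at strength $A$ needs exponentially many. We leave open whether the same behavior occurs over two symbols, and whether stability is decidable at $H=6$.
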